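# A One-Letter Proof that Tokenization is NP-hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Tokenization asks for a vocabulary of bounded size that spells a corpus with as few tokens as possible. Lim, Tan, Choo and Lauw pose this problem over a fixed alphabet and show NP-hardness by a short reduction from vertex cover, whose alphabet nevertheless grows with the graph. Later proofs keep the alphabet fixed but are considerably more involved. In this work, we give a proof of a few lines that holds for every fixed alphabet. Vertices and edges are named by lengths, each edge $e$ is a word, and the only way to write it with two tokens is $e=v+(e-v)$ for an endpoint $v$. A look at last digits then removes the need for a candidate list. Finally, when the alphabet may grow, we give a reduction with no auxiliary symbol and with words of length three, the shortest possible unless P = NP.

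## 1 Introduction

Language models read text as a sequence of tokens, so a vocabulary that yields shorter sequences makes them cheaper to run. Lim, Tan, Choo and Lauw [LTCL25] model the choice of vocabulary as picking $k$ strings from a candidate list to minimize the token count of a corpus. Their main theorem is that this problem is NP-hard.

The theorem has two readings. The problem is stated over a *fixed* alphabet, while the reduction in [LTCL25] uses one letter per vertex and a separator. As written, it therefore proves the weaker statement in which the alphabet is part of the input. Hardness for fixed alphabets was established later, by heavier reductions [KWKP26a].

**Contributions.** We give a simpler proof of the stronger statement, which implies the weaker one.

**C1. A short proof for every alphabet.** Our reduction from vertex cover uses one letter, one word per edge and unit counts (Theorem 1). Vertices are numbered consecutively, and the verification is one size comparison and one congruence.

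**C2. No candidate list.** A short addition gives hardness when any string may be chosen as a token (Theorem 2). This reproves the unary theorem of [KWKP26a].

**C3. Shortest hard words.** For the weaker reading, we remove the separator of [LTCL25] and shorten words from five letters to three and tokens from three letters to two (Theorem 3).

**Related work.** The shortest earlier proof we know for a growing alphabet is that of [LTCL25], which turns an edge into a word $@u@v@$ where the tokens $@u@$ and $@v@$ overlap. We keep its plan of one word per edge and a threshold that every word must meet exactly. Spelling its vertices in binary would bring that construction down to three letters, but it depends on having a separator. Concurrent works proved hardness over growing alphabets without a candidate list [WBP25] and for merge-based variants [WBP25, KV26].

For two letters, [KWKP26a] reduces from a bounded-occurrence form of maximum 2-satisfiability, using four families of words with counts 63, 21, 7 and 1. The binary reductions of [BHPV26, IMMP26, KWKP26b] also give strong inapproximability. They pass through Néraud's word rank problem [Nér90], a block code and a decoding argument. A budget with a fixed allowance per edge, like ours, appears in [BHPV26], following [Nér90].

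The closest work is the one-letter reduction from vertex cover in [KWKP26a]. Related reductions treat merge-based variants [BXB26, IMMP26], and covering integers by sums of two generators was studied earlier in [FFV09]. In [KWKP26a], the length of an edge word is built from the codes of both endpoints, so the codes must be designed to prevent accidental equalities between sums. Our simplification is to choose an edge's length *independently* of its endpoints and to record incidence in the tokens $e-v$. No such code is then needed.

Two further ideas are borrowed. The counting step in Theorem 2 follows [KWKP26a]. Theorem 3 rests on the known link between directed cuts and arc sets with no two consecutive arcs [CE90], and three-vertex walks were used in [KWKP26b] within a longer reduction for merge-based tokenization.

**Outline of paper.** Section 2 states the problem and Section 3 contains the whole proof of the main theorem. Sections 4 and 5 give the two supplementary results, and Section 6 concludes.

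**Notation.** Bold letters denote sets. In Sections 3 and 4, every string repeats one fixed letter, and we identify it with its length. Concatenation is then addition, and the only usable singleton is $1$.

## 2 The tokenization problem

We use the formulation of [LTCL25]. Let $\mathbf\Sigma$ be a nonempty alphabet and $\mathbf B$ its set of one-letter strings, called singletons. A corpus is a finite set of words $\mathbf W\subseteq\mathbf\Sigma^+$, each with a positive integer count. For $\mathbf S\subseteq\mathbf\Sigma^+$, let $\mathrm{partition}(W,\mathbf S\cup\mathbf B)$ be the least number of strings from $\mathbf S\cup\mathbf B$, with repetition allowed, whose concatenation is $W$. We call this number the cost of $W$ and put

$$\mathrm{cost}(\mathbf S)=\sum_{W\in\mathbf W}\mathrm{count}(W)\cdot\mathrm{partition}(W,\mathbf S\cup\mathbf B).$$

**Problem 1 (Search).** Given a corpus, candidate tokens $\mathbf T\subseteq\mathbf\Sigma^+$ and a budget $k\ge1$, find a set $\mathbf S\subseteq\mathbf T$ of least cost subject to $|\mathbf S|\le k$.

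**Problem 2 (Decision).** Given also a threshold $\ell\ge1$, decide whether some $\mathbf S\subseteq\mathbf T$ has $|\mathbf S|\le k$ and $\mathrm{cost}(\mathbf S)\le\ell$. We call such a set a *solution*.

All strings in an instance are written out in full. Costs can be computed in polynomial time by dynamic programming, so hardness of Problem 2 carries over to Problem 1.

## 3 Tokenization is NP-hard over every alphabet

A vertex cover of a graph $(\mathbf V,\mathbf E)$ is a set of vertices containing an endpoint of every edge. The only outside fact we need is that it is NP-hard to decide, given a graph and an integer $c$, whether there is a vertex cover of size at most $c$ [Kar72]. We may assume that the graph has an edge and that $0\le c\le|\mathbf V|$.

**Theorem 1.** *For every fixed nonempty alphabet, the tokenization problem is NP-hard, even when all counts are 1.*

*Proof.*

**Construction.** Let $m=|\mathbf E|$ and $n=|\mathbf V|+2$. Name the vertices and edges by numbers, in any order, so that

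$$\mathbf V=\{2,3,\dots,n-1\},\qquad \mathbf E=\{(m+1)n,\ (m+2)n,\ \dots,\ 2mn\}.$$

Take all counts to be 1, and set

$$\mathbf W=\mathbf E,\qquad \mathbf T=\mathbf V\cup\{e-v: v\text{ is an endpoint of }e\in\mathbf E\},\qquad k=m+c,\qquad \ell=2m.$$

No string is longer than $2mn$, so this takes polynomial time.

**Observation.** *The only partitions of a word $e$ into at most two tokens of $\mathbf T\cup\{1\}$ are, up to order, $v+(e-v)$ with $v$ an endpoint of $e$.*

Call $1$ and the vertices *short*, and the other tokens *long*. One token is not enough, since none is a multiple of $n$. Two short tokens total less than $2n$ and two long ones more than $2mn$, whereas $2n\le e\le 2mn$. This leaves $e=s+(f-v)$, with $s$ short and $v$ an endpoint of an edge $f$. Reducing modulo $n$ gives $s=v$, and hence $f=e$.

**From a solution to a vertex cover.** Under a solution $\mathbf S$, each of the $m$ words costs at least 2, and therefore exactly 2. So for every edge $e$, the set $\mathbf S$ contains an endpoint $v$ and the token $e-v$. These $m$ long tokens are distinct because $e-n<e-v<e$. Thus $\mathbf S\cap\mathbf V$ is a vertex cover of size at most $k-m=c$.

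**From a vertex cover to a solution.** Take a cover of size at most $c$ and add, for each edge $e$, one token $e-v$ with $v$ an endpoint of $e$ in the cover. This makes at most $c+m$ tokens, and every word costs 2. ∎

**Example 1.** For a triangle with $c=2$, we have $m=3$, $n=5$, $k=5$ and $\ell=6$. The cover $\{2,3\}$ yields the solution $\{2,3,18,22,28\}$.

| Word | Endpoints | Long tokens | Partition used |
|---|---|---|---|
| 20 | 2, 3 | 18, 17 | 2 + 18 |
| 25 | 3, 4 | 22, 21 | 3 + 22 |
| 30 | 2, 4 | 28, 26 | 2 + 28 |

## 4 The candidate list is not needed

In practice, every substring of the corpus is a candidate. The fixed-alphabet results cited above concern this case, and we reach it by appending a decimal digit to each length.

**Theorem 2.** *Theorem 1 remains true when every substring of the corpus, or every string, is a candidate.*

*Proof.*

**Construction.** With $\mathbf V$, $\mathbf E$ and $\mathbf T$ as in Section 3, let

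$$\mathbf F=\{10t+3:t\in\mathbf T\},\qquad \mathbf W'=\mathbf F\cup\{10v+4:v\in\mathbf V\}\cup\{10e+7:e\in\mathbf E\}.$$

The corpus is $\mathbf W'$ with unit counts, the budget is $k'=|\mathbf F|+c$, and the threshold is $\ell'=2|\mathbf W'|-k'$. The candidates may be any set containing $\mathbf W'$. All word lengths are still $O(mn)$.

**Observation.** A word costs 1 if it is chosen as a token and at least 2 otherwise. So $|\mathbf S|\le k'$ implies

$$\mathrm{cost}(\mathbf S)\ \ge\ 2|\mathbf W'|-|\mathbf S\cap\mathbf W'|\ \ge\ \ell'.$$

Hence $\mathbf S$ is a solution exactly when it consists of $k'$ words and every other word is a sum of two elements of $\mathbf S\cup\{1\}$.

**From a solution to a vertex cover.** Every element of $\mathbf S\cup\{1\}$ ends in 1, 3, 4 or 7. No sum of two such digits ends in 3, so $\mathbf F\subseteq\mathbf S$, and $\mathbf S$ has $c$ other elements. The only such sum ending in 7 is $3+4$. So if $10e+7\notin\mathbf S$, then

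$$10e+7=(10t+3)+(10v+4)$$

for some $t\in\mathbf T$ and some vertex $v$ with $10v+4\in\mathbf S$. This says that $e=t+v$, so $v$ is an endpoint of $e$ by the observation in Section 3. Now take every vertex $v$ with $10v+4\in\mathbf S$, and one endpoint of every edge $e$ with $10e+7\in\mathbf S$. These form a cover of size at most $c$.

**From a vertex cover to a solution.** Enlarge the cover to a set $\mathbf C$ of exactly $c$ vertices, and let $\mathbf S=\mathbf F\cup\{10v+4:v\in\mathbf C\}$. Each word $10v+4$ equals $(10v+3)+1$. Each word $10e+7$ equals $(10(e-v)+3)+(10v+4)$ for an endpoint $v\in\mathbf C$ of $e$. So $\mathbf S$ is a solution. ∎

## 5 Three-letter words suffice when the alphabet may grow

Here we use the NP-hardness of unweighted maximum cut [GJS76]: given a simple graph $(\mathbf V,\mathbf E)$ and an integer $1\le c\le|\mathbf E|$, decide whether some $\mathbf X\subseteq\mathbf V$ has at least $c$ edges to $\mathbf V\setminus\mathbf X$.

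**Theorem 3.** *If the alphabet is part of the input, the tokenization problem is NP-hard even when all words have length 3, all candidates have length 2 and all counts are 1.*

*Proof.*

**Construction.** The letters are the vertices. The set $\mathbf T$ consists of $uv$ and $vu$ for every edge $\{u,v\}$, and $\mathbf W=\{uvw: uv,vw\in\mathbf T\}$, where $u=w$ is allowed. Put $k=|\mathbf T|-c$ and $\ell=2|\mathbf W|$. This takes polynomial time.

**Observation.** A word $uvw$ costs 2 if $uv$ or $vw$ is chosen, and 3 otherwise. So $\mathbf S\subseteq\mathbf T$ is a solution exactly when $\mathbf R=\mathbf T\setminus\mathbf S$ has at least $c$ tokens and no letter both ends a token of $\mathbf R$ and begins one.

**From a solution to a cut.** Let $\mathbf X$ be the set of first letters of tokens in $\mathbf R$. Every token of $\mathbf R$ leads from $\mathbf X$ to $\mathbf V\setminus\mathbf X$, so at least $c$ edges cross.

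**From a cut to a solution.** Take $\mathbf R=\{uv\in\mathbf T:u\in\mathbf X,\ v\notin\mathbf X\}$. ∎

Neither length can be lowered unless P = NP. Candidates of length 1 change nothing. If all words have length at most 2, a token helps only the word equal to it, so it is optimal to choose up to $k$ two-letter words of $\mathbf W\cap\mathbf T$ in decreasing order of count.

## 6 Conclusion

Tokenization is already hard when the only task is to split given numbers into two parts each, using few distinct parts. The identity $e=v+(e-v)$ turns this task into vertex cover. It proves the theorem of [LTCL25] for every fixed alphabet with no separators, weights, block codes or specially designed vertex numbers.

**Limitations.** The saving in length is relative to the earlier proofs for a fixed alphabet. For a growing alphabet, the proof in [LTCL25] is already brief, and Theorem 3 improves on it through a smaller construction, with about as many logical steps. We do not recover the inapproximability or merge-based results of the works cited above.
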